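# The Capacity of Dictionary Pruning for Unmixing of Hyperspectral Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dictionary pruning shortens a spectral library before the abundances are estimated, and subspace matching pursuit does so by exploiting pixels with a dominant endmember. This paper determines how far that idea can go for the best possible libraries. We use the noiseless linear model with nonnegative, sum-to-one abundances and assume no sparsity. From each pixel, a pruning rule must retain every spectrum whose abundance may exceed $\alpha$, and at most $\ell$ spectra in all. We prove that the largest library admitting such a rule grows exponentially with the number of bands, at a rate tending to exactly $\log\frac1{1-\alpha}$ as $\ell$ grows. We then treat the shortest possible list, $\ell=P-1$ with $P=\lceil1/\alpha\rceil$. For suitable libraries of $m$ spectra it is attained with $O(P\log\log(4P)\min\{P+\log m,\log^2m\})$ bands, against a lower bound of $(P-1)\log\frac m{P-1}$. For large libraries, thresholded linear filters need a number of bands nearly quadratic in $P$. As consequences, we determine the growth exponent of antipodal sets of rank $k$ up to a factor of order $\log\log k$, and show that the Rogers–Zong bound for covering a convex body by its negative homothets is sharp up to a polynomial factor.

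**Index Terms**

Hyperspectral unmixing, dictionary pruning, dominant endmember, list decoding, heavy hitters, antipodal sets.

## I. INTRODUCTION

A pixel of a hyperspectral image usually covers several materials. In the linear mixing model its spectrum is a convex combination of their spectra (endmembers), and unmixing seeks the endmembers and their weights (abundances) [2]. Library-based methods select the endmembers from a large collection of known spectra [3]. Because that collection is large and its members are similar, it is often pruned first.

Some pruning methods estimate the signal subspace of the whole image [4], [5]. Subspace matching pursuit (SMP), proposed by Shi, Tang, Duren and Jiang [1], uses another source of information. It searches for *low-degree mixed pixels*, in which one abundance is large, and retains the spectra best correlated with them. Its analysis rests on exact recovery and coherence conditions in the manner of [6], and its authors observe that the guarantee is very conservative. The size of the dominant abundance does not enter these conditions. The basic question therefore remains open: how much does one pixel reveal about an endmember of abundance above $\alpha$, when the rest of the mixture is arbitrary?

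Several lines of work bear on this question. Neighborly polytopes describe the recovery of exactly sparse nonnegative mixtures [7]. Danzer and Grünbaum [8] proved by a volume argument that an antipodal set in $R^L$ has at most $2^L$ points, which settles the case $\alpha=1/2$. Naszódi, Szilágyi and Weiner [9] extended that upper bound to antipodality of higher rank, and obtained much smaller lower bounds from perfect hashing. In data streams, large abundances are called heavy hitters. For nonnegative vectors, Count-Min sketches [10] built on expanders give lists of size $O(1/\alpha)$ from $O(\alpha^{-1}\log m)$ measurements, with constant factors lost in both quantities; see [11]. Estimating every coordinate to within $\alpha$ requires order $\alpha^{-2}$ measurements for large $m$ [12].

To our knowledge, the exact rate for general $\alpha$ was unknown. It was also unknown whether the shortest possible list can be reached with a number of bands nearly linear in $1/\alpha$. Theorem 4.1 finds the rate, and Theorem 4.2 reaches the shortest list. Our impossibility results hold for every library. Our constructions concern specially designed libraries, and make no claim about a given mineral library.

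The proofs borrow three ideas. The distribution in Theorem 4.1 comes from exponential autoregression [14] and the exponential-noise channel [15]. Theorem 4.2 uses the Euclidean sections of Kashin, Garnaev and Gluskin [16], [17]. One of its two constructions places them inside the cells of expanders at several scales, as in [18].

Section II formulates the problem, and Section III gives two limits on pruning. Section IV presents the algorithm and the main theorems. Section V derives consequences, and Section VI concludes. Proofs are in the appendices.

## II. DICTIONARY PRUNING OF HYPERSPECTRAL DATA

In this section, we fix the model and identify the best pruning rule for a given library. Logarithms are natural, and $c,C$ denote positive absolute constants.

Let $\mathbf A\in R^{L\times m}$ be a library with $L$ bands and columns $\mathbf A_1,\dots,\mathbf A_m$. Let $\Delta_m$ be the set of nonnegative vectors in $R^m$ with sum one. A *pixel* is a vector

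$$\mathbf y=\mathbf A\mathbf x,\qquad \mathbf x\in\Delta_m. \tag{1}$$

The largest abundance of spectrum $i$ consistent with $\mathbf y$ is the value of a linear program:

$$u_i(\mathbf y)=\max\{x_i:\ \mathbf x\in\Delta_m,\ \mathbf A\mathbf x=\mathbf y\}. \tag{2}$$

Fix $0<\alpha<1$. A rule that never discards an endmember of abundance above $\alpha$ must retain

$$S_\alpha(\mathbf y)=\{i:\ u_i(\mathbf y)>\alpha\}, \tag{3}$$

and it need not retain anything else.

**Definition 2.1:** $M(L,\alpha,\ell)$ is the largest $m$ for which some $\mathbf A\in R^{L\times m}$ satisfies $|S_\alpha(\mathbf y)|\le\ell$ for every pixel $\mathbf y$.

An equal mixture of fewer than $1/\alpha$ spectra puts all of them in the list. Thus the shortest list that a large library can guarantee has size $\lceil1/\alpha\rceil-1$.

## III. LIMITS ON DICTIONARY PRUNING

In this section, we adapt two known arguments. The first is the volume argument of [8], [9].

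**Theorem 3.1:** For all $L$, $\alpha$ and $\ell\ge1$,

$$M(L,\alpha,\ell)\le \ell\,(1-\alpha)^{-L}. \tag{4}$$

When $q=1/(1-\alpha)$ is an integer, the grid $\{0,\dots,q-1\}^L$ attains (4) with $\ell=1$, because smaller cubes tile a cube. Such examples cannot work for $\alpha<1/2$: if the set of pixels is centrally symmetric, its center has $u_i\ge1/2$ for every $i$.

The second limit follows from a rank bound of Alon [13]. It covers matched filters with fixed thresholds after any fixed linear preprocessing. It does not cover iterative rules.

**Theorem 3.2:** Let $\alpha\le1/4$ and $m\ge2\ell/\alpha^2$. Suppose a rule retains $i$ exactly when $g_i(\mathbf y)\ge0$, where $g_1,\dots,g_m$ are affine. If, for every pixel, it retains all of $S_\alpha(\mathbf y)$ and at most $\ell$ indices, then

$$L+1\ \ge\ \frac{c\,\log(m/2\ell)}{\alpha^2\log(1/\alpha)}. \tag{5}$$

Both theorems are proved in Appendix A. For small $\alpha$, the first demands about $\alpha^{-1}\log m$ bands and the second nearly $\alpha^{-2}\log m$. We show next that the first gives the true rate.

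## IV. ENVELOPE PRUNING

In this section, we state the algorithm, define the libraries for which its list is shortest, and give the main theorems.

### A. Statement of Algorithm

We may assume that $\mathbf A$ is nonnegative, since adding a constant to all entries of the library and the pixel does not change (2). An endmember of abundance above $\alpha$, scaled by $\alpha$, must then lie below the pixel in every band.

**Algorithm 1: Envelope pruning**

1. For each pixel $\mathbf y$, retain the indices $i$ with $\alpha\mathbf A_i\le\mathbf y$ entrywise.
2. Among these, retain the indices with $u_i(\mathbf y)>\alpha$.
3. Pass the union of the lists to an abundance estimator.

Step 2 returns exactly $S_\alpha(\mathbf y)$. If every endmember of the scene has abundance above $\alpha$ in some pixel, the union contains them all.

### B. Pruning to the Shortest List

The numbers $u_i(\mathbf y)$ are attained by different abundance vectors, so their sum can be far above one.

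**Definition 4.1:** A library is *$P$-discernible* if, for every pixel $\mathbf y$ and every set $T$ of at most $P$ indices,

$$\sum_{i\in T}u_i(\mathbf y)\le1. \tag{6}$$

Such a library has $|S_\alpha(\mathbf y)|\le\lceil1/\alpha\rceil-1$ for all $\alpha\ge1/P$ simultaneously. Moreover, a mixture of at most $P-1$ of its spectra has no other representation, so the property strengthens $(P-1)$-neighborliness.

### C. Theoretical Analysis

**Theorem 4.1:** Let $0<\alpha<1$, and let $L,\ell$ be positive integers with $\ell\ge\lceil1/\alpha\rceil-1$. There is a library with columns in $\Delta_L$ and

$$m\ \ge\ \frac{\ell\,(1-\alpha)^2}{600\,(\alpha L+2)^4}\;(1-\alpha)^{-L}\,\big[e(1+\alpha\ell)\big]^{-L/\ell} \tag{7}$$

such that every set $T$ of $\ell+1$ indices satisfies

$$\sum_{j=1}^L\max_{i\in T}A_{ji}>\frac1\alpha. \tag{8}$$

Consequently, Step 1 alone retains at most $\ell$ indices for every $\mathbf y\in\Delta_L$.

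The proof is in Appendix B. Together with Theorem 3.1, it shows that every limit point of $L^{-1}\log M(L,\alpha,\ell)$, as $L\to\infty$, lies in

$$\Big[\ \log\frac1{1-\alpha}-\frac{\log(e(1+\alpha\ell))}{\ell},\ \ \log\frac1{1-\alpha}\ \Big]. \tag{9}$$

Letting $\ell$ grow, *the capacity of pruning is exactly $\log\frac1{1-\alpha}$ per band, for every $\alpha$.*

The bounds are explicit, so $\alpha$ may vary too. If $\alpha$ stays away from $1$, $\alpha\ell\to\infty$ and $m/\ell\to\infty$, then (4) and (7) show that the least possible number of bands is

$$L=(1+o(1))\,\frac{\log(m/\ell)}{\log\frac1{1-\alpha}}. \tag{10}$$

This also gives the leading constant for listing the heavy hitters of all nonnegative unit-sum vectors from linear measurements.

These libraries tolerate unknown materials and some noise. Suppose $\mathbf y=\mathbf y_0+\mathbf n$, where $\mathbf y_0$ is a mixture of arbitrary spectra in $\Delta_L$ and $\|\mathbf n\|_1\le\delta$. Put $\beta=\alpha(1+(\ell+2)\delta)$, and retain $i$ when $\|(\beta\mathbf A_i-\mathbf y)_+\|_1\le\delta$. Every library spectrum of abundance at least $\beta$ is retained. If a set $T$ of $\ell+1$ indices were retained, then

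$$\beta\sum_j\max_{i\in T}A_{ji}\le\|\mathbf y\|_1+(\ell+1)\delta\le\beta/\alpha,$$

contrary to (8).

At $\ell=\lceil1/\alpha\rceil-1$ and small $\alpha$, the lower end of (9) is negative. The shortest list needs a different construction.

**Theorem 4.2:** For all $2\le P\le m$ there is a $P$-discernible library of $m$ spectra with

$$L\ \le\ C\,P\,\log\log(4P)\,\min\{P+\log m,\ \log^2m\}. \tag{11}$$

Conversely, every $P$-discernible library has $L\ge(P-1)\log\frac m{P-1}$.

The proof is in Appendix C. When $\log m\ge P$, the two bounds differ by a factor $O(\log\log(4P))$. Thus, for fixed $\alpha\le1/2$, insisting on the shortest list costs at most a factor $O(\log\log(4/\alpha))$ in rate. When $m$ is polynomial in $P$, the bound (11) is linear in $P$ up to logarithmic factors.

## V. CONSEQUENCES AND DISCUSSION

In this section, we apply the theorems to two geometric problems and then discuss cost and scope. The corollaries are proved in Appendix D.

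### A. Antipodal Sets of Higher Rank

A set in $R^d$ is *antipodal of rank $k$* if, for any $k+1$ of its points, some affine map sends its convex hull into a $k$-simplex and those points onto the vertices. The problem of the largest size $N_k(d)$ of such a set was posed in [9], where the upper bound below is proved. The lower bound there uses perfect hash codes. With random codes, that route gives an exponent of order $d/k^3$.

**Corollary 5.1:** For $k\ge1$ and $d\ge Ck^2\log\log(4k)$,

$$\exp\Big(\frac{c\,d}{k\log\log(4k)}\Big)\ \le\ N_k(d)\ \le\ k\Big(1+\frac1k\Big)^d. \tag{12}$$

### B. Covering by Negative Homothets

For convex bodies $K,H\subset R^d$, let $N(K,H)$ be the least number of translates of $H$ that cover $K$. Rogers and Zong [19] proved, for $d\ge2$, that

$$N(K,H)\le Cd\log d\cdot\frac{\mathrm{vol}(K-H)}{\mathrm{vol}(H)}.$$

Hence $N(K,-\lambda K)\le Cd\log d\,(1+1/\lambda)^d$ for every $K$.

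**Corollary 5.2:** For every $\lambda>0$ there is $c_\lambda>0$ such that a $d$-simplex $K$ satisfies

$$N(K,-\lambda K)\ge c_\lambda\,d^{-4}\,(1+1/\lambda)^d. \tag{13}$$

For example, covering a simplex by translates of its reflection takes $2^{d+O(\log d)}$ copies. The proof gives the same lower bound for ratio covers of the standard simplex with ratio $1+\lambda$, in the sense of [20].

### C. Complexity and Scope

Step 1 costs $O(mL)$ operations per pixel, the same order as one correlation sweep of SMP. It suffices for Theorem 4.1. Theorem 4.2 also needs Step 2, which solves at most $m$ linear programs. At the dominance levels $0.6$ and $0.7$ suggested in [1], the capacity is about $1.32$ and $1.74$ bits per band.

If the spectra are linearly independent at a finer resolution, any prescribed $\mathbf A$ can be realized by linear combinations of the fine bands. The theorems can then be read as results on band design. We do not analyze the noise amplification of such a design, and we report no experiments.

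## VI. CONCLUSION

In the noiseless, fully constrained model and for the best libraries, an endmember of abundance above $\alpha$ can be confined to a bounded list at every rate below $\log\frac1{1-\alpha}$ per band, and at no higher rate. An entrywise comparison achieves this without any sparsity. For $\alpha\le1/2$, the shortest possible list costs at most a doubly logarithmic factor in rate. We have not determined whether that factor is necessary. When $\log m$ is much smaller than $P$, the gap between the two bounds of Theorem 4.2 is larger.

## APPENDIX A
## PROOFS OF THEOREMS 3.1 AND 3.2

*Proof of Theorem 3.1:* Let $K$ be the convex hull of the columns, of dimension $D\le L$. A point in the relative interior of $K$ has a representation with all abundances positive. Hence $u_i>\alpha$ on the relative interior of $\alpha\mathbf A_i+(1-\alpha)K\subset K$. These $m$ sets cover no point more than $\ell$ times. Comparing $D$-dimensional volumes gives $m(1-\alpha)^D\le\ell$. □

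*Proof of Theorem 3.2:* We use the following result [13]. If an $N\times N$ matrix has unit diagonal and off-diagonal entries of absolute value at most $\varepsilon$, where $N^{-1/2}\le\varepsilon<1/2$, then its rank is at least $c\log N/(\varepsilon^2\log(1/\varepsilon))$.

Join $i\ne j$ when $g_i(\mathbf A_j)\ge0$ or $g_j(\mathbf A_i)\ge0$. This graph has at most $m(\ell-1)$ edges, so it has an independent set $I$ of size $N\ge m/(2\ell)$.

For distinct $i,j\in I$ we have $g_i(\mathbf A_j)<0$. The rule retains $i$ on every mixture of $\mathbf A_i$ and $\mathbf A_j$ with $x_i>\alpha$. By continuity, $\alpha g_i(\mathbf A_i)+(1-\alpha)g_i(\mathbf A_j)\ge0$, and in particular $g_i(\mathbf A_i)>0$. The matrix $(g_i(\mathbf A_j)/g_i(\mathbf A_i))_{i,j\in I}$ therefore satisfies the hypothesis with $\varepsilon=\alpha/(1-\alpha)$. Its rank is at most $L+1$. □

## APPENDIX B
## PROOF OF THEOREM 4.1

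Put $n=\ell+1$, $\theta=1/(1-\alpha)$ and $\gamma=1+n\alpha\theta$. Note that $1/\alpha\le n\le2\ell$. Let $\xi$ equal $0$ with probability $1-\alpha$, and otherwise be exponential with mean one.

**Lemma B.1:** Independent copies $\xi_1,\dots,\xi_n$ satisfy

$$E\exp\Big(\theta\sum_i\xi_i-\gamma\max_i\xi_i\Big)=(1+\alpha\ell)(1-\alpha)^\ell. \tag{14}$$

*Proof:* Since $\theta-1=\alpha\theta$, for $z\ge0$ we have

$$E\big[e^{\theta\xi}1_{\xi\le z}\big]=1-\alpha+\alpha\int_0^ze^{\alpha\theta s}ds=(1-\alpha)e^{\alpha\theta z}.$$

Also $e^{-\gamma\max\xi_i}=\int_0^\infty\gamma e^{-\gamma z}\prod_i1_{\xi_i\le z}\,dz$. Thus the left side of (14) equals

$$\gamma(1-\alpha)^n\int_0^\infty e^{-(\gamma-n\alpha\theta)z}dz=\gamma(1-\alpha)^n.$$

Finally, $\gamma(1-\alpha)=1+\alpha\ell$. □

*Proof of Theorem 4.1:* The proof has three steps.

(1) *The random spectrum.* Let $\mathbf w\in R^L$ have independent entries distributed as $\xi$. Then $E\|\mathbf w\|_1=\alpha L$, so $\|\mathbf w\|_1\le\alpha L+1$ with probability at least $1/(\alpha L+1)$. Divide $[0,\alpha L+1]$ into at most $\theta(\alpha L+2)$ intervals of length at most $1/\theta$. One of them, $[\sigma,\sigma']$, contains $\|\mathbf w\|_1$ with probability

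$$p\ge\frac{1-\alpha}{(\alpha L+2)^2}.$$

Draw $\mathbf w$ conditioned on this event and set $\mathbf a=\mathbf w/\|\mathbf w\|_1$. If $\mathbf w=0$, take any fixed $\mathbf a\in\Delta_L$. In both cases $\mathbf w\le\sigma'\mathbf a$.

(2) *The probability of a violation.* Suppose $n$ independent spectra of this kind violate (8). Their vectors $\mathbf w_i$ then satisfy $\sum_j\max_iw_{ji}\le\sigma'/\alpha$. Therefore

$$\theta\sum_i\|\mathbf w_i\|_1-\gamma\sum_j\max_iw_{ji}\ \ge\ n\theta\sigma-\frac{\gamma\sigma'}\alpha\ =\ -n\theta(\sigma'-\sigma)-\frac{\sigma'}\alpha\ \ge\ -2n-L.$$

Apply Markov's inequality and Lemma B.1 to the unconditioned vectors, and divide by $p^n$. The probability of a violation is at most

$$(e^2/p)^n\big[e(1+\alpha\ell)(1-\alpha)^\ell\big]^L\le\eta^\ell,\qquad \eta=(e^2/p)^2(1-\alpha)^L\big[e(1+\alpha\ell)\big]^{L/\ell}.$$

(3) *Deletion.* Draw $N=\lfloor\ell/(e\eta)\rfloor$ spectra. The expected number of violating sets is at most

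$$\binom N{\ell+1}\eta^\ell\le\frac N{\ell+1}\Big(\frac{eN\eta}\ell\Big)^\ell\le\frac N2.$$

Fix an outcome with at most $N/2$ such sets, and delete one spectrum from each. If $N\ge1$, at least $N/2\ge\ell/(4e\eta)$ spectra remain. If $N=0$, a single spectrum meets the same bound. As $4e^5<600$, this proves (7) and (8).

If $\alpha\mathbf A_i\le\mathbf y\in\Delta_L$ for all $i\in T$, the left side of (8) is at most $1/\alpha$. This proves the last assertion. □

## APPENDIX C
## PROOF OF THEOREM 4.2

The lower bound follows from (4) with $\alpha=1/P$ and $\ell=P-1$. For the upper bound we give two constructions, one for each term of the minimum in (11).

Write $x(B)=\sum_{j\in B}x_j$. It suffices to prove, for all $\mathbf x\in\Delta_m$ and $|T|=P$, that

$$\sum_{i\in T}\big(u_i(\mathbf A\mathbf x)-x_i\big)\le\tau,\qquad\text{where }\tau=x(T^c). \tag{15}$$

A map from $\{1,\dots,m\}$ to a set of $q$ values divides the indices into $q$ *cells*. Two distinct indices *meet* in the map if they lie in the same cell. A *random map* assigns the values independently and uniformly.

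**Lemma C.1:** For $s\ge1$ and $0<\varepsilon<1$, there is a matrix $\mathbf G_{s,\varepsilon}$ with $m$ columns and $O(\varepsilon^{-2}s\log m)$ rows such that the following holds. If $\mathbf x,\mathbf x'\ge0$ have the same image and $|W|\le s$, then

$$\|\mathbf x'-\mathbf x\|_2\le\varepsilon s^{-1/2}x(W^c). \tag{16}$$

*Proof:* By [16], [17], for each $1\le d<m$ there is a $d\times m$ matrix whose kernel vectors satisfy $\|\mathbf v\|_2\le C\sqrt{\log(em/d)/d}\,\|\mathbf v\|_1$. Choose $d=O(\varepsilon^{-2}s\log m)$ to make this factor at most $\varepsilon/(4\sqrt s)$, using the identity matrix if $d\ge m$. Append a row of ones.

The vector $\mathbf v=\mathbf x'-\mathbf x$ has sum zero and $\mathbf v\ge-\mathbf x$. Hence

$$\|\mathbf v\|_1=2\|\mathbf v_-\|_1\le2\sqrt s\,\|\mathbf v\|_2+2x(W^c).$$

Substituting and rearranging gives (16). □

**Lemma C.2:** Take $R$ independent random maps with $q$ cells. Fix $N$ indices $i$ and sets $H_i\not\ni i$ with $|H_i|\le pq$, where $p\le1$. The probability that each of these indices meets a member of its set $H_i$ in at least $R/4$ maps is at most $(2p^{1/8})^{NR}$.

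*Proof:* Whenever $i$ meets $H_i$ in a map, draw one arc from $i$ to a member that it meets. Within a map, all out-degrees are at most one and there are no loops. Each component therefore has at most one cycle, and that cycle has at least two arcs. Deleting one arc per cycle leaves a forest in each map, with at least $NR/8$ arcs in total.

There are at most $2^{NR}$ choices for the set $E$ of pairs (tail, map) that remain, and at most $(pq)^{|E|}$ choices for the heads. A fixed system of forests is realized with probability $q^{-|E|}$. Sum over $|E|\ge NR/8$. □

We also use the Chernoff bound

$$\Pr(X\ge z)\le(e\mu/z)^z \tag{17}$$

for a sum $X$ of independent $[0,1]$-valued variables with $EX\le\mu$.

### First construction: $L=O(P\log\log(4P)\,(P+\log m))$

If $m<3P$, use the identity matrix. Otherwise put $J=\lceil\log_2P\rceil$, $Q=2^{24}$ and $r=\lceil C_1(P+\log m)\rceil$, with $C_1$ a large constant. For $t=0,\dots,J$ put

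$$b_t=2^{J-t},\qquad f_t=2^{t/3},\qquad r_t=\Big\lceil\frac{2^tr}{t+1}\Big\rceil,\qquad\delta_t=\frac{2^{-t/4}}{40}.$$

Then $r_t\ge r\ge2P$, $(t+1)r_t\ge Pr/b_t$ and $\sum_t\delta_t<1/6$.

*Level $t$* consists of $r_t$ random maps with $Qb_t$ cells, and all maps are independent. The rows of $\mathbf A$ are the rows of $\mathbf G_{2P,1/16}$ and the indicator vectors of all cells. The number of cells is

$$\sum_tQb_tr_t=O\Big(Pr\sum_{t\le J}\frac1{t+1}\Big)=O(Pr\log\log(4P)).$$

Let $i\in U\subset W$ with $|W|=2P$. A map is *clean* for $i$ if $i$ meets no other member of $U$ in it. We define three ways in which $i$ can be *masked at level $t$*, counting only maps of that level.

- **Type 1:** For some $H\subset W\setminus\{i\}$ with $|H|\le b_t/f_t$, the index $i$ meets $H$ in at least $r_t/4$ maps. This condition does not involve $U$.
- **Type 2:** For some $H\subset W\setminus\{i\}$ with $|H|\le\lceil b_tf_t\rceil$, there are at least $f_tr_t$ meetings between $i$ and members of $H$ in maps clean for $i$.
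- **Type 3:** At least $r_t/4$ maps are not clean for $i$.

**Lemma C.3:** The maps can be chosen so that all of the following hold.

1. For every $W$, the numbers $N_t$ of its members of type 1 at level $t$ satisfy $\sum_tN_t/b_t<1/6$.
2. For every $t$ and $U\subset W$, fewer than $\delta_tb_t$ members of $U$ have type 2.
3. For every $t$ and $U$ with $|U|\le b_t$, fewer than $\delta_tb_t$ members of $U$ have type 3.
4. Let $U_0\supset\dots\supset U_J$ satisfy $|U_0|=P$ and $\sum_t|U_t|/b_t\le2$. For $a\notin U_0$, let $\phi(a)$ be the sum over $t$ of the fraction of level-$t$ maps in which $a$ meets $U_t$. Then $\sum_{a\in V}\phi(a)\le P/4$ for every set $V$ of $P$ indices outside $U_0$.

*Proof:* We bound the four failure probabilities. Each subset $H$ of $W$ can be chosen in at most $2^{2P}\le2^{r_t}$ ways.

(1) Fix $W$ and subsets $M_t\subset W$ with $\sum_t|M_t|/b_t\ge1/6$. Apply Lemma C.2 at each level with $p=1/(Qf_t)$, and sum over the sets $H$. The probability that every member of every $M_t$ has type 1 at level $t$ is at most

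$$\prod_t2^{-(1+t/24)|M_t|r_t}\le2^{-\frac1{24}\sum_t(t+1)r_t|M_t|}\le2^{-Pr/144}.$$

There are at most $m^{2P}2^{2P(J+1)}$ choices of $W$ and the $M_t$.

(2) Fix $t$, $W$, $U$, a set of $N\ge\delta_tb_t$ members of $U$, and their sets $H_i$. Condition on the values of the maps on $U$. In a given map, an index $j\notin U$ can meet at most one $i$ for which that map is clean. The total number of meetings counted by type 2 is thus a sum of independent indicators, one for each pair ($j$, map). Its mean is at most $2Nf_tr_t/Q$.

By (17), this number reaches $Nf_tr_t$ with probability at most $4^{-Nf_tr_t}$. Summing over the $H_i$ leaves at most $2^{-Nf_tr_t}$. Moreover,

$$Nf_tr_t\ge\frac{2^{t/12}}{40(t+1)}Pr\ge cPr.$$

The remaining choices number at most $(J+1)m^{2P}3^{2P}$.

(3) Fix $U$ and $N\ge\delta_tb_t$ of its members. Lemma C.2, with $H_i=U\setminus\{i\}$ and $p=1/Q$, bounds the probability by $4^{-Nr_t}\le4^{-b_tr/50}$. There are at most $(2m+1)^{b_t}$ choices at level $t$.

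(4) Fix the chain and $V$, and condition on the values of the maps on $U_0$. Then $r\sum_{a\in V}\phi(a)$ is a sum of independent $[0,1]$-valued variables with mean at most $2Pr/Q$. By (17), it reaches $Pr/4$ with probability at most $2^{-Pr}$. There are at most $m^{2P}(J+1)^P$ choices.

Since $J\le P$, each of the four union bounds is below $1/4$ when $C_1$ is large. □

*Proof of (15) for the first construction:* Let $W$ consist of $T$ and the indices of the $P$ largest entries of $\mathbf x$ outside $T$. Then $x_a\le\tau/P$ for $a\notin W$.

Put $U_0=T$. Let $U_{t+1}$ consist of the members of $U_t$ that are masked at level $t$, in any of the three ways, with $U=U_t$. Parts 1–3 of Lemma C.3 give, by induction, $|U_t|\le b_t$ and $\sum_t|U_{t+1}|/b_t<1/2$. Hence

$$U_{J+1}=\emptyset,\qquad\sum_{t=0}^J\frac{|U_t|}{b_t}\le2. \tag{18}$$

Fix $i\in U_t\setminus U_{t+1}$, and write $b=b_t$, $f=f_t$. Let $\mathbf x'$ attain $u_i$, and put $\mathbf v=\mathbf x'-\mathbf x$. Lemma C.1 gives

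$$\|\mathbf v_W\|_1\le\sqrt{2P}\,\|\mathbf v\|_2\le\tau/16. \tag{19}$$

The entries of $\mathbf v$ sum to zero on every cell, and $\mathbf v\ge-\mathbf x$. So each cell $B$ containing $i$ gives

$$u_i-x_i=v_i\le\sum_{j\in(B\cap W)\setminus\{i\}}|v_j|+x(B\setminus W). \tag{20}$$

Order $W\setminus\{i\}$ by decreasing $|v_j|$. Let $H_0$ be the first $\lfloor b/f\rfloor$ indices. Divide the rest into consecutive groups $H_1,H_2,\dots$ of size $\lceil bf\rceil$, the last possibly smaller. On $H_1$ we have $|v_j|\le\sqrt{f/b}\,\|\mathbf v\|_2$. On $H_{g+1}$, for $g\ge1$, we have $|v_j|\le\|\mathbf v_{H_g}\|_1/(bf)$.

Call a level-$t$ map *free* for $i$ if it is clean for $i$ and $i$ does not meet $H_0$ in it. Since $i$ has neither type 1 nor type 3, more than $r_t/2$ maps are free. Since $i$ does not have type 2, it has fewer than $fr_t$ meetings with each $H_g$ in free maps. The average over free maps of the first term on the right of (20) is therefore at most

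$$2f\Big(\sqrt{\frac fb}\,\|\mathbf v\|_2+\frac{\|\mathbf v_W\|_1}{bf}\Big)\le\frac{4\sqrt{2P}\,\|\mathbf v\|_2}{b}\le\frac{\tau}{4b}.$$

Here we used $f^3b=2^J\le2P$ and (19). By (18), these averages sum to at most $\tau/2$ over $i\in T$.

Now consider the second term of (20). In a fixed level-$t$ map, the members of $U_t$ for which it is clean occupy distinct cells. Thus the averages of the second term sum to at most

$$2\sum_{a\notin W}x_a\phi(a).$$

The weights $x_a$ in this sum are at most $\tau/P$, and their total is at most $\tau$. The expression is therefore at most $2\tau/P$ times the sum of the $P$ largest values of $\phi$ outside $W$. By part 4 of Lemma C.3, it is at most $\tau/2$. Adding the two contributions proves (15). □

### Second construction: $L=O(P\log\log(4P)\log^2m)$

We now define the parameters afresh. Let $J\ge0$ be the least integer with $P^{(2/3)^J}\le2$. For $t=0,\dots,J$ put

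$$s_t=P^{(2/3)^{J-t}},\qquad b_t=\lceil P/s_t\rceil,\qquad r=\lceil\log_2m\rceil+1.$$

Then $J=O(\log\log(4P))$, $2^{2/3}<s_0\le2$ and $s_{t+1}=s_t^{3/2}$. So there is an absolute constant $\varepsilon\in(0,1)$ with $16\varepsilon\sum_ts_t^{-1/6}\le1$.

At level $t$, choose $r$ maps with $256b_t$ cells such that every set of $b_t$ indices occupies more than $\frac34b_tr$ cells in total. Random maps have this property with positive probability. Indeed, expose the $b_tr$ values of a fixed set one at a time. Each repeats an earlier value of the same map with conditional probability at most $1/256$. At least $b_tr/4$ repeats thus occur with probability at most $2^{b_tr}256^{-b_tr/4}=2^{-b_tr}<m^{-b_t}$.

For every cell $B$ of level $t$, include in $\mathbf A$ the rows of $\mathbf G_{16s_t,\varepsilon}$, with the columns outside $B$ set to zero. Since $b_ts_t\le2P$, each level contributes $O(P\log^2m)$ rows.

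*Proof of (15) for the second construction:* Put $U_0=T$. Call a level-$t$ cell *crowded* if it contains more than $16s_t$ members of $T$ or more than $32s_t^{1/3}$ members of $U_t$. Let $U_{t+1}$ consist of the members of $U_t$ whose cell is crowded in at least half of the level-$t$ maps.

We claim that $|U_t|\le2Ps_t^{-2/3}$. This holds for $t=0$. If it holds for $t$, each map has at most $P/(8s_t)\le b_t/8$ crowded cells. Any $b_t$ members of $U_{t+1}$ would then occupy at most $b_tr/2+b_tr/8$ cells, contrary to the choice of the maps. Hence

$$|U_{t+1}|\le b_t-1\le P/s_t.$$

This proves the claim for $t+1\le J$. It also gives $U_{J+1}=\emptyset$, because $b_J=1$.

Let $i\in U_t\setminus U_{t+1}$, and let $B$ be an uncrowded level-$t$ cell containing $i$. Apply Lemma C.1 to the restrictions of the abundance vectors to $B$, with $W=T\cap B$. This gives

$$u_i-x_i\le\frac{\varepsilon}{4\sqrt{s_t}}\,x(B\setminus T).$$

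Average over the more than $r/2$ such cells, and sum over $i$. Each uncrowded cell is used by at most $32s_t^{1/3}$ indices, and the cells of one map are disjoint. Therefore

$$\sum_{i\in U_t\setminus U_{t+1}}(u_i-x_i)\le\frac2r\cdot32s_t^{1/3}\cdot\frac{\varepsilon}{4\sqrt{s_t}}\cdot r\tau=16\varepsilon s_t^{-1/6}\tau.$$

Summing over $t$ proves (15) and completes the proof of Theorem 4.2. □

## APPENDIX D
## PROOFS OF COROLLARIES 5.1 AND 5.2

*Proof of Corollary 5.1:* Put $P=k+1$. For $d$ in the stated range, (11) gives a $P$-discernible library in $R^d$ whose size is at least the left side of (12). Its columns are distinct, by (6). We show that they form an antipodal set of rank $k$; compare the characterization in [9].

Let $\mathcal C$ be the cone generated by the vectors $\tilde{\mathbf A}_i=(\mathbf A_i,1)$, and let $h$ denote the last coordinate. For $|T|=P$, consider the linear program

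$$\min h(\mathbf z)\quad\text{subject to}\quad\mathbf z-\tilde{\mathbf A}_i\in\mathcal C\quad(i\in T).$$

For a feasible $\mathbf z$, we can write $\mathbf z/h(\mathbf z)=(\mathbf y,1)$, where $\mathbf y$ is a pixel with $u_i(\mathbf y)\ge1/h(\mathbf z)$ for all $i\in T$. Thus $h(\mathbf z)\ge P$ by (6), and $\mathbf z=\sum_{i\in T}\tilde{\mathbf A}_i$ attains this value.

By duality, there are linear functionals $g_i$, $i\in T$, nonnegative on $\mathcal C$, with $\sum_ig_i=h$ and $\sum_ig_i(\tilde{\mathbf A}_i)=P$. Each $g_i(\tilde{\mathbf A}_i)$ is at most one, so each equals one. Hence $\mathbf y\mapsto(g_i(\mathbf y,1))_{i\in T}$ is the required affine map. □

*Proof of Corollary 5.2:* Take $K=\Delta_L$ with $L=d+1$, and put $\alpha=1/(1+\lambda)$. If a translate $\mathbf z-\lambda K$ meets $K$, the entries of $\mathbf z$ sum to $1/\alpha$. Every point $\mathbf a$ of the translate satisfies $\mathbf a\le\mathbf z$. By (8), the translate contains at most $\ell$ columns of the library of Theorem 4.1. Hence $N(K,-\lambda K)\ge m/\ell$. Let $\ell\to\infty$ in (7), and note that $1/(1-\alpha)=1+1/\lambda$. □
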